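\documentclass[3p,times]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Linear Symmetries of Geometric Scattering Norms on Compact Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\M$ and $\M'$ be closed, connected Riemannian manifolds. The $m$-layer scattering norm of a signal is a single number, the $\ell^2$ norm of its $\Lb^q$ scattering moments of depth $m$, and it is invariant under isometries. We prove a converse for a class of filters containing the heat filter. If $m=1$ and $1\le q<2$, or if $m=2$ and $1<q\le2$, then every linear bijection between mean zero signals on $\M$ and on $\M'$ that preserves this number is induced by a Riemannian isometry, up to sign and a dyadic change of scale. In the remaining case $m=1$, $q=2$, the norm carries no geometric information. As a consequence, we obtain a Banach--Stone theorem for the Besov space defined by the first layer.
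\end{abstract}

\end{frontmatter}

\section{Introduction}
Throughout, $(\M,g)$ is a smooth, connected, closed Riemannian manifold of dimension $n\ge1$. Its distance is $r(x,y)$, its volume measure is $\mu$, and $L=-\Delta$. Signals are real, $\|\cdot\|_q$ is the norm of $\Lb^q(\M)$, and $\Lb^q_0(\M)$ is the subspace of functions with mean zero. Primes mark the corresponding objects on a second such manifold $\M'$, whose dimension is not assumed to be $n$. For a diffeomorphism $\xi:\M\to\M'$ we put $V_\xi f=f\circ\xi^{-1}$.

The scattering transform of Mallat \cite{mallat} models a convolutional network by alternating fixed wavelet filters with the modulus. Perlmutter, Gao, Wolf and Hirn \cite{geometric} carried it over to compact manifolds, and \cite{chew} treats general measure spaces. Its nonwindowed versions record only the $\Lb^q$ norms of the propagated signals. These moments were analyzed on Euclidean space in \cite{chl}, and those of depths one and two were used to classify point clouds in \cite{pointcloud}. Chua and Yang \cite{cy} measure the moments of depth $m$ on a manifold by their $\ell^2(\Z^m)$ norm. For $1<q\le2$, with a condition on charts when $q<2$, they prove that this norm is bounded by a multiple of $\|f\|_q$ and that the moments are invariant under isometries.

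An invariance theorem does not say whether a representation has more symmetries than were intended. We therefore ask which linear maps preserve the scattering norm of \cite{cy}. For one layer and $q=2$, all orthogonal maps of $\Lb^2_0(\M)$ do. We show that lowering $q$, or adding a second layer, removes every symmetry except the geometric ones.

Questions of this kind go back to the Banach--Stone theorem. By Lamperti's theorem \cite{lamperti}, the isometries of $\Lb^q$ with $q\neq 2$ retain only the underlying measure space. Geometry has been recovered from isometries of Sobolev spaces under additional hypotheses \cite{dk,bn}, and recently from a metric on $C^\infty(\M)$ built from derivatives \cite{spheres}. Arendt, Biegert and ter Elst \cite{abe} recover a manifold from an order isomorphism that intertwines heat semigroups. In our problem the norm is nonlocal, and the map is not assumed to preserve order or to intertwine any operators. We know of no earlier classification for scattering norms or for Littlewood--Paley norms on Besov spaces.

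\subsection{Invariance and Rigidity}
Write $N_m(f)=\|\overline S^m_qf\|_{\ell^2(\Z^m)}$ for the scattering norm, which is defined in Section 2. Call a diffeomorphism $\xi:\M\to\M'$ a \emph{dyadic homothety} if $\xi^*g'=2^\nu g$ for some $\nu\in\Z$, and set
$$T_\xi=2^{-\nu n/(2q)}V_\xi .$$
This map shifts every scale index of the moments by $\nu$. Hence $T=\pm T_\xi$ satisfies
\begin{equation}\label{eq:preserve}
N_m'(Tf)=N_m(f)\qquad\text{for all }f.
\end{equation}
Our main result, Theorem \ref{thm:main}, is that no other linear bijection between spaces of mean zero signals satisfies \eqref{eq:preserve}, provided that
\begin{equation}\label{eq:range}
m=1,\quad 1\le q<2,\qquad\text{or}\qquad m=2,\quad 1<q\le2.
\end{equation}
There is no genericity, curvature or chart condition on the manifolds.

The proof locates the wavelets through the singularities of $N_m^2$. If a wavelet coefficient of $f$ vanishes to high order at a point, then $N_m^2$ is typically rough at $f$, and the directions in which it is less rough form the annihilator of that wavelet. The idea of reading points from the roughness of a norm at elements with high order zeros is due to Royden \cite{royden}, for quadratic differentials; see also \cite{chiyau}. Here the space is infinite dimensional, infinitely many scales contribute at once, $T$ need not preserve smoothness, and for $m=2$ the singular terms can have either sign. Section 3 deals with these difficulties, and Section 4 recovers the metric.

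\section{A Review of Geometric Wavelets and Scattering Norms}

\subsection{Admissible Spectral Filters}
Let $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $L$, with real orthonormal eigenfunctions $e_k$, and let $\hat f(k)=\langle f,e_k\rangle$. The span of $e_1,e_2,\dots$, which consists of the bandlimited functions of mean zero, is denoted by $\Pc$. We call a low-pass filter $G\in\mathcal S(\R^+)$ with $G(0)=1$ \emph{admissible} if
\begin{enumerate}
\item $G$ is strictly decreasing,
\item $1-G$ vanishes at $0$ to some finite order $a\ge1$,
\item $G(2\lambda)/G(\lambda)=O(\lambda^{-A})$ as $\lambda\to\infty$, for every $A$.
\end{enumerate}
Examples are the heat filter $e^{-\lambda}$ and the filters $e^{-\lambda^a}$ with $a\in\mathbb N$. We fix one admissible $G$ for both manifolds. As in \cite{geometric,cy}, the wavelet operators are
$$\Psi_j=\psi(2^jL),\qquad \psi(\lambda)=\big[G(\lambda/2)^2-G(\lambda)^2\big]^{1/2},\qquad j\in\Z.$$
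By telescoping, $\sum_j\psi(2^j\lambda)^2=1$ for $\lambda>0$. The kernel of each $\Psi_j$ consists of the constants.

\begin{lemma}\label{lem:filter}
We have $\psi(\lambda)=\lambda^{a/2}\varphi(\lambda)$ with $\varphi\in\mathcal S(\R^+)$ strictly positive on $[0,\infty)$. For every $A>0$,
\begin{equation}\label{eq:ratio}
\varphi(\lambda)\le C_A\lambda^{-A}\varphi(\lambda')\qquad\text{whenever }0<\lambda'\le\lambda/2.
\end{equation}
\end{lemma}
\begin{proof}
The first two conditions show that $\psi^2/\lambda^a$ is smooth and positive on $[0,\infty)$. The third gives $\varphi(\lambda)\asymp(1+\lambda)^{-a/2}G(\lambda/2)$, and then \eqref{eq:ratio}. Since $G$ decreases, the Landau--Kolmogorov inequality on $[\lambda,\infty)$ gives $|(G^2)^{(k)}(\lambda)|\le C_{k,\delta}G(\lambda)^{2-\delta}$ for each $\delta\in(0,1)$. Thus every derivative of $\psi^2$ is $O(\psi^{2-\delta})$ on $[1,\infty)$. The chain rule yields $\psi^{(k)}=O(\psi^{1-k\delta})$ there, so $\varphi$ is a Schwartz function.
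\end{proof}

We use the semiclassical functional calculus \cite[Theorem 14.9]{zworski}: for $F\in\mathcal S(\R^+)$, the operator $F(t^2L)$ is a semiclassical pseudodifferential operator of order $-\infty$ with principal symbol $F(|\cdot|_g^2)$. Only the following consequences are needed.

\begin{lemma}\label{lem:kernel}
Let $F\in\mathcal S(\R^+)$ be nonzero, and let $K_t$ be the kernel of $F(t^2L)$.
\begin{enumerate}
\item[(a)] The operators $F(t^2L)$, $t>0$, are uniformly bounded on $\Lb^\infty(\M)$.
\item[(b)] If $b$ is continuous and $\Omega$ is smooth and real, then $F(t^2L)(be^{\ii\Omega/t})=F(|d\Omega|^2)be^{\ii\Omega/t}+o(1)$ uniformly as $t\to0$.
\item[(c)] For $\eta\in T_x\M$, acting on the first variable, $t\|\partial_\eta K_t(x,\cdot)\|_1\to C_{F,n}|\eta|_g$ as $t\to0$. The constant $C_{F,n}>0$ depends only on $F$ and $n$.
\end{enumerate}
Parts (a) and (b) also hold for $F=\psi(2^l\,\cdot)$, $l\in\Z$.
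\end{lemma}
\begin{proof}
Up to smooth kernels of size $O(t^\infty)$, the operator is given in charts by kernels $t^{-n}k_t(x,(x-y)/t)$. Here $k_t(x,\cdot)$ and its $x$-derivatives are bounded in $\mathcal S(\R^n)$, and $k_t(x,\cdot)$ tends to the inverse Fourier transform of the principal symbol. The substitution $y=x-ty'$ proves (a) for $t\le1$, (b) for smooth $b$, and (c). For $t\ge1$, (a) follows from the eigenfunction expansion. Part (a) extends (b) to continuous $b$.

Finally, $\psi(\lambda)$ is $(1-e^{-\lambda})^{a/2}$ times a Schwartz function. The binomial series of the first factor has absolutely summable coefficients, and the heat semigroup contracts $\Lb^\infty$. So (a) and (b) can be summed term by term.
\end{proof}

\subsection{The Scattering Norm and Its Signal Spaces}
Put $U[j]f=|\Psi_jf|$. The scattering moments and the scattering norm of \cite{cy} are
$$\overline S^m_q[j_1,\dots,j_m]f=\|U[j_m]\cdots U[j_1]f\|_q,\qquad N_m(f)^2=\sum_{j_1,\dots,j_m\in\Z}\big(\overline S^m_q[j_1,\dots,j_m]f\big)^2.$$
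Clearly $N_1(f)\le C\|f\|_2$ for $1\le q\le2$. We also have
\begin{equation}\label{eq:LP}
N_1(f)\le C_q\|f\|_q,\qquad 1<q\le2.
\end{equation}
This holds without the chart condition of \cite{cy}. Indeed, the functions $\sum_j\pm\psi(2^j\lambda)$ satisfy Mikhlin estimates of every order, uniformly in the signs, so they are uniformly bounded spectral multipliers on $\Lb^q(\M)$ \cite{ss}. The inequalities of Khintchine and Minkowski then give \eqref{eq:LP}.

Let $B_q(\M)$ be the space of mean zero distributions with $N_1(f)<\infty$, normed by $N_1$. It is a Besov space of type $B^0_{q,2}$. The identity $\langle f,u\rangle=\sum_j\langle\Psi_jf,\Psi_ju\rangle$ and the Sobolev embedding show that $B_q\subset H^{-n}$ continuously. Hence $B_q$ is complete by Fatou's lemma, and each $\Psi_j:B_q\to C^\infty(\M)$ is continuous. Smooth functions are dense in $B_q$, because $e^{-tL}f\to f$ by dominated convergence in $j$.

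A \emph{signal space} is a Banach space $X$ with continuous inclusions $\Lb^2_0\subset X\subset B_q$ in which $\Lb^2_0$, and therefore $\Pc$, is dense. The spaces $\Lb^2_0$, $B_q$ and, for $q>1$, $\Lb^q_0$ are examples. In the range \eqref{eq:range}, $N_m$ is finite and continuous on $X$, since \eqref{eq:LP} gives $|N_2(f)-N_2(h)|\le C_qN_1(f-h)$. It vanishes only at $0$. For $m=2$ this is because a continuous function with mean zero and constant modulus is zero.

We regard smooth functions of mean zero as elements of $X^*$. For $z=(j,x)\in\Z\times\M$, define
$$\ell_z(f)=\Psi_jf(x),\qquad \Jc_z=\{\Psi_j\Theta:\ \Theta\text{ is a distribution supported at }x\}\subset X^*.$$
Thus $\ell_z$ is the wavelet of scale $j$ centered at $x$, and $\Jc_z$ is spanned by it and its derivatives in $x$. The map $x\mapsto\ell_{j,x}$ is norm continuous.

\begin{lemma}\label{lem:indep}
If a finite sum $\sum_j\Psi_j\Theta_j$ lies in $\Pc$ and each $\Theta_j$ has finite support, then every $\Theta_j$ is zero. Consequently the spaces $\Pc$ and $\Jc_z$, $z\in\Z\times\M$, are linearly independent. Moreover, the Taylor polynomials of $\Psi_jf$ at $x$, of any fixed degree and for finitely many pairs $(j,x)$, can be prescribed arbitrarily by choosing $f\in X$.
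\end{lemma}
\begin{proof}
Let $j$ be least with $\Theta_j\ne0$. For large $k$,
$$\hat\Theta_j(k)=-\sum_{l>j}\frac{\psi(2^l\lambda_k)}{\psi(2^j\lambda_k)}\hat\Theta_l(k),$$
which decays rapidly by \eqref{eq:ratio}. So $\Theta_j$ is smooth and finitely supported, a contradiction. The remaining claims follow by linear algebra.
\end{proof}

\section{Singularities of the Scattering Norm}
From now on \eqref{eq:range} holds and $X$ is a signal space. We fix the exponents
$$(p,\beta)=\begin{cases}(q,2),&m=1,\\(1,q),&m=2,\end{cases}\qquad \eps=\frac{\beta-p}{4},\qquad \gamma=p+\eps.$$
They depend only on $m$ and $q$, and they satisfy $1\le p<\gamma<\beta\le2$ and $\eps\le1/4$.

\subsection{Second Differences}
For $f,h\in X$ and real numbers $u,v$, put
$$D(f,h;s)=N_m(f+sh)^2+N_m(f-sh)^2-2N_m(f)^2,\qquad \kappa(u,v)=|u+v|^p+|u-v|^p-2|u|^p.$$
The function $\kappa$ is even in $v$ and nondecreasing in $|v|$. It satisfies $0\le\kappa\le2|v|^p$, and $\kappa(1,v)=O(v^2)$ near $0$. By scaling, there is $c_0\in(0,\infty)$ with
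\begin{equation}\label{eq:mellin}
\int_0^\infty\kappa(u,sv)\frac{ds}{s^{1+\gamma}}=c_0|v|^\gamma|u|^{-\eps}\qquad(u\ne0).
\end{equation}
To a function $u\in\Lb^q(\M)$ we attach the weight
$$w_u=\begin{cases}\frac2q\|u\|_q^{2-q},&m=1,\\ \Gamma(|u|),&m=2,\end{cases}\qquad\text{where}\quad \Gamma(v)=2\sum_{l\in\Z}\|\Psi_lv\|_q^{2-q}\,\Psi_l\big(|\Psi_lv|^{q-2}\Psi_lv\big).$$
By \eqref{eq:LP}, the series converges weakly in the dual of $\Lb^q$, and $|\langle\Gamma(v),b\rangle|\le 2N_1(v)N_1(b)\le C\|v\|_q\|b\|_q$. In both cases, therefore,
\begin{equation}\label{eq:weightbound}
\int_\M|w_u\,b|\,d\mu\le C\|u\|_q^{2-p}\|b\|_{q/p}.
\end{equation}

\begin{lemma}\label{lem:expand}
Let $f,h\in X$, $u_j=\Psi_jf$ and $v_j=\Psi_jh$. For $0<s\le1$,
$$D(f,h;s)=\sum_{j\in\Z}\int_\M w_{u_j}\,\kappa(u_j,sv_j)\,d\mu+O(s^\beta),$$
with a constant depending on $f$ and $h$.
\end{lemma}
\begin{proof}
For $u,v\in\Lb^q$ we have
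\begin{equation}\label{eq:taylor}
\|u+v\|_q^2-\|u\|_q^2=\tfrac2q\|u\|_q^{2-q}\int_\M\big(|u+v|^q-|u|^q\big)\,d\mu+O(\|v\|_q^2).
\end{equation}
If $\|v\|_q\le\|u\|_q/2$, this is Taylor's formula for $\tau\mapsto\tau^{2/q}$ at $\|u\|_q^q$. Otherwise every term is $O(\|v\|_q^2)$. Taking $(u,v)=(u_j,\pm sv_j)$ and summing proves the case $m=1$.

Let $m=2$. Insert $|u+v|^q-|u|^q=q|u|^{q-2}uv+O(|v|^q)$ into \eqref{eq:taylor}, apply the result to $(\Psi_lu,\Psi_lv)$, and sum over $l$. H\"older's inequality and \eqref{eq:LP} give
$$N_1(u+v)^2-N_1(u)^2=\langle\Gamma(u),v\rangle+O\big((\|u\|_q+\|v\|_q)^{2-q}\|v\|_q^q\big).$$
Now $N_2(f)^2=\sum_jN_1(|u_j|)^2$. Take $u=|u_j|$ and $v=|u_j\pm sv_j|-|u_j|$, so that $|v|\le s|v_j|$, and add the two signs. By H\"older's inequality in $j$, the errors sum to at most $Cs^q(N_1(f)+N_1(h))^{2-q}N_1(h)^q$.
\end{proof}

For $m=2$ the weight has mean zero, so we must rule out that it vanishes at the point where we want to see a singularity.

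\begin{lemma}\label{lem:weight}
The map $u\mapsto w_u$ is continuous from $C^1(\M)$ to $C(\M)$. If $Y\subset X$ has finite codimension and $\ell_{j,x}$ vanishes on $Y$, then $w_{\Psi_jf}(x)\ne0$ for some $f\in Y$.
\end{lemma}
\begin{proof}
For $m=1$, any $f\ne0$ will do. The same is true for $m=q=2$, where $w_u=2|u|-2\|u\|_1/\mu(\M)$. Continuity is clear in these cases. Assume then that $m=2$ and $q<2$.

\emph{Step 1: continuity.} By Lemma \ref{lem:kernel}(a), the $l$th term of $\Gamma(v)$ is bounded by
\begin{equation}\label{eq:term}
C\|\Psi_lv\|_2^{2-q}\|v\|_\infty^{q-1}.
\end{equation}
The spectral theorem gives $\|\Psi_lv\|_2\le C2^{-|l|/8}\|v\|_{H^{1/4}}$. The difference quotient form of the $H^{1/4}$ norm gives $\|v\|_{H^{1/4}}^2\le C\|v\|_\infty\|v\|_{W^{1,1}}$. Each term of $\Gamma$ is continuous from $\Lb^2$ to $C(\M)$. Hence $\Gamma(v_i)\to\Gamma(v)$ in $C(\M)$ whenever $v_i\to v$ in $\Lb^2$ and the $v_i$ are bounded in $\Lb^\infty\cap W^{1,1}$. This includes the first assertion.

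\emph{Step 2: there is a smooth $v>0$ with $\Gamma(v)(x)\ne0$.} Choose smooth real $\Omega$ and $\chi\ge0$ with $\Omega(x)=0$, $\chi(x)=1$ and $d\Omega\ne0$ on the support of $\chi$. Let $t=2^{-J/2}$ with $J\to\infty$ through the integers, and put
$$v_\theta=\chi\cos(\Omega/t+\theta),\qquad b_l=\chi\,\psi(2^l|d\Omega|^2),\qquad A_q=\frac1{2\pi}\int_0^{2\pi}|\cos\theta|^q\,d\theta .$$
We have $\|v_\theta\|_{H^1}\le C/t$, and $\|v_\theta\|_{H^{-1}}\le Ct$ by an integration by parts. Since $\psi(\lambda)\le C\min(\lambda^{1/2},\lambda^{-1/2})$, it follows that $\|\Psi_{l-J}v_\theta\|_2\le C2^{-|l|/2}$. By \eqref{eq:term}, we may take limits in $\Gamma(v_\theta)$ term by term after shifting the index by $J$.

For fixed $l$, Lemma \ref{lem:kernel}(b) and the Riemann--Lebesgue lemma give, uniformly in $\theta$,
$$\Psi_{l-J}v_\theta=b_l\cos(\Omega/t+\theta)+o(1),\qquad \|\Psi_{l-J}v_\theta\|_q\to A_q^{1/q}\|b_l\|_q.$$
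The average over $\theta$ of $e^{-\ii\theta}|\Psi_{l-J}v_\theta|^{q-2}\Psi_{l-J}v_\theta$ is therefore $A_qb_l^{q-1}e^{\ii\Omega/t}+o(1)$, uniformly on $\M$. A second use of Lemma \ref{lem:kernel} yields
$$\frac1{2\pi}\int_0^{2\pi}e^{-\ii\theta}\,\Gamma(v_\theta)(x)\,d\theta\longrightarrow 2A_q^{2/q}\sum_{l\in\Z}\|b_l\|_q^{2-q}\,b_l(x)^q>0.$$
So $\Gamma(v_\theta)(x)\ne0$ for some $J$ and $\theta$. Since $\Gamma$ ignores constants, we take $v=v_\theta+C$.

\emph{Step 3: $v$ is nearly the modulus of an element of $\Psi_jY$.} We use a sign change argument of Hobby--Rice type \cite{hr}. Let $d$ be the codimension of $Y$. Since $\Pc+\R$ is dense in $C^1(\M)$, the closure $\mathcal V$ of $\Psi_jY$ in $C^1(\M)$ has codimension at most $d+1$. Fix a Morse function $H$. Its level sets are null and have uniformly bounded $(n-1)$-dimensional measure.

For $i\in\mathbb N$, the map $Q\mapsto v\tanh(iQ(H))$ is odd and continuous on the unit sphere of the real polynomials of degree at most $d+1$. Compose it with the quotient map to $C^1/\mathcal V$. The Borsuk--Ulam theorem provides $Q_i$ such that
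$$u_i=v\tanh(iQ_i(H))\in\mathcal V.$$
Along a subsequence $Q_i\to Q\ne0$, and $Q(H)\ne0$ almost everywhere, so $|u_i|\to v$ in $\Lb^2$. The function $\tanh(iQ_i)$ has total variation at most $2(d+1)$ on $\R$. By the coarea formula, $|u_i|$ is bounded in $\Lb^\infty\cap W^{1,1}$. Step 1 now gives $w_{u_i}(x)\ne0$ for some $i$, and we approximate this $u_i$ in $C^1$ by $\Psi_jf$ with $f\in Y$.
\end{proof}

\subsection{Regular Directions}
We say that a pair $(f,h)$ is \emph{tame} if
$$\int_0^1|D(f,h;s)|\frac{ds}{s^{1+\gamma}}<\infty.$$
Given a subspace $Y\subset X$, we call $h\in X$ \emph{$Y$-regular} if there is a finite dimensional $V_0\subset Y$ with the following property: for every finite dimensional $V$ with $V_0\subset V\subset Y$, the pair $(f,h)$ is tame for Lebesgue almost every $f\in V$. This definition uses only $N_m$ and the linear structure, so it is preserved by every linear bijection satisfying \eqref{eq:preserve}. Note that $0$ is always regular.

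Fix $\Lambda$ so large that the $e_k$ with $0<\lambda_k\le\Lambda/2$ have no common zero. Let $E$ be the span of the $e_k$ with $0<\lambda_k\le\Lambda$. A closed subspace $Y\subset X$ of finite codimension $d$ is \emph{transverse} if its annihilator satisfies $Y^\perp\cap E=\{0\}$. For such $Y$, define
$$\rho_j(y)=\sup\{|\Psi_jf(y)|:\ f\in Y,\ \|f\|_X\le1\},\qquad Z(Y)=\{(j,x):\ \rho_j(x)=0\}.$$
The functions $\rho_j$ are continuous, and $Z(Y)$ has at most $d$ points by Lemma \ref{lem:indep}. The next lemma shows that, away from these points, finitely many elements of $Y$ dominate a given direction at all scales at once.

\begin{lemma}\label{lem:dominate}
Let $Y$ be transverse and $h\in X$. There are finitely many $f_i\in Y$ such that $\sigma_j=(\sum_i|\Psi_jf_i|^2)^{1/2}$ is positive off $Z(Y)$ and has these properties.
\begin{enumerate}
\item[(a)] If $(j,x)\in Z(Y)$, then $\sigma_j(y)\ge c\rho_j(y)\ge c'r(x,y)^{2d}$ for $y$ near $x$.
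\item[(b)] If $O$ is a neighborhood of $Z(Y)$ in $\Z\times\M$, then $|\Psi_jh(y)|\le C_O\sigma_j(y)$ for all $(j,y)\notin O$.
\end{enumerate}
The same holds for a basis of any finite dimensional subspace of $Y$ containing the $f_i$.
\end{lemma}
\begin{proof}
The last sentence follows from the rest, since the new $\sigma_j$ dominates a fixed multiple of the old one. We collect the $f_i$ in four steps.

\emph{Points of $Z(Y)$.} Let $(j,x)\in Z(Y)$ and use coordinates centered at $x$. By Lemma \ref{lem:indep}, the Taylor polynomials of degree $2d$ of the functions in $\Psi_jY$ form a subspace of codimension at most $d$. This subspace contains a nonzero combination of $1,|y|^2,\dots,|y|^{2d}$. Hence some $f_*\in Y$ has $|\Psi_jf_*(y)|\ge c|y|^{2d}$ near $0$. Include $f_*$, together with elements of $Y$ whose Taylor polynomials span the subspace. Taylor's theorem gives $\rho_j(y)\le C\sigma_j(y)+C|y|^{2d+1}\le C'\sigma_j(y)$ near $0$, which proves (a).

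\emph{Fine scales.} Since $\Pc$ is dense, $h=f_0+h_0$ with $f_0\in Y$ and $h_0\in\Pc$. Include $f_0$. For $u\in\Pc$, we have $2^{-ja/2}\Psi_ju\to\varphi(0)L^{a/2}u$ uniformly as $j\to-\infty$. Suppose that the functional $u\mapsto L^{a/2}u(y)$ vanished on $\Pc\cap Y$ for some $y$. It would agree on $\Pc$ with an element of $Y^\perp$, and so be bounded in the $\Lb^2$ norm. Then $\sum_k\lambda_k^ae_k(y)^2<\infty$, which is impossible because $\delta_y\notin\Lb^2$. By compactness we can thus include finitely many $f_i\in\Pc\cap Y$ for which the $L^{a/2}f_i$ have no common zero. For all sufficiently negative $j$ we get $\sigma_j\ge c2^{ja/2}\ge c'|\Psi_jh_0|$, and hence $|\Psi_jh|\le C\sigma_j$.

\emph{Coarse scales.} Let $\Pi$ be the spectral projection onto $E$. Transversality means that $\Pi Y=E$, so we include a preimage in $Y$ of each $e_k\in E$. For large $j$, the choice of $\Lambda$ gives
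$$\tau_j:=\sum_{e_k\in E}|\Psi_je_k|\ge c\,G(2^{j-2}\Lambda)\quad\text{on }\M.$$
If $\lambda_k>\Lambda$, then $\psi(2^j\lambda_k)\le G(2^{j-1}\lambda_k)\le C_A(2^j\lambda_k)^{-A}G(2^{j-2}\Lambda)$. For $f\in X$, the numbers $\hat f(k)$ and $\|e_k\|_\infty$ grow at most polynomially. Therefore $\|\Psi_j(f-\Pi f)\|_\infty=o(G(2^{j-2}\Lambda))$. It follows that $|\Psi_jh|\le C\tau_j\le C'\sigma_j$ for all large $j$.

\emph{Remaining scales.} Finitely many $j$ are left. By (a), $\sigma_j>0$ on a punctured neighborhood of each point of $Z(Y)$. By compactness, finitely many further $f_i$ make $\sigma_j$ positive everywhere else. Now (b) follows.
\end{proof}

\begin{lemma}\label{lem:local}
Let $Y$ be transverse.
\begin{enumerate}
\item[(a)] Suppose that $\big||\Psi_jh_1|^\gamma-|\Psi_jh_2|^\gamma\big|\rho_j^{-\eps}$ is integrable near $x$ for every $(j,x)\in Z(Y)$. Then $h_1$ is $Y$-regular if and only if $h_2$ is.
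\item[(b)] Suppose that there is exactly one $(j,x)\in Z(Y)$ for which $|\Psi_jh|^\gamma\rho_j^{-\eps}$ is not integrable near $x$. Then $h$ is not $Y$-regular.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $V\subset Y$ be any finite dimensional subspace containing the elements supplied by Lemma \ref{lem:dominate} for the directions under consideration. Let $\{f_i\}$ be a basis of $V$, and put $f=\sum_i\omega_if_i$, where $\omega$ is a standard Gaussian vector. Write $u_j=\Psi_jf$. Then $|u_j|\le|\omega|\sigma_j$, and off $Z(Y)$ we have
\begin{equation}\label{eq:gauss}
\mathbb E|u_j(y)|^{-\theta}=C_\theta\,\sigma_j(y)^{-\theta},\qquad 0<\theta<1.
\end{equation}
By \eqref{eq:weightbound},
$$\sum_j\int_\M|w_{u_j}|\,\sigma_j^\gamma|u_j|^{-\eps}\,d\mu\le C|\omega|^{2-p}\sum_j\|\sigma_j\|_q^{2-p}\,\big\|\sigma_j^\gamma|u_j|^{-\eps}\big\|_{q/p}.$$
Apply Jensen's inequality and \eqref{eq:gauss} with $\theta=\eps q/p\le1/2$. The last sum has expectation at most $C\sum_j\|\sigma_j\|_q^2$, which is finite because each $N_1(f_i)$ is finite. So the left side is finite almost surely.

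On this event we combine Lemma \ref{lem:expand}, \eqref{eq:mellin} and Lemma \ref{lem:dominate}(b). For every choice of small disjoint balls $O_z$ around the points $z\in Z(Y)$, the pair $(f,h)$ is tame if and only if
\begin{equation}\label{eq:localized}
\int_0^1\Big|\sum_{z=(j,x)\in Z(Y)}\int_{O_z}w_{u_j}\,\kappa(u_j,s\Psi_jh)\,d\mu\Big|\frac{ds}{s^{1+\gamma}}<\infty.
\end{equation}

For (a), the monotonicity of $\kappa$ and \eqref{eq:mellin} give
$$\int_0^\infty\big|\kappa(u_j,s\Psi_jh_1)-\kappa(u_j,s\Psi_jh_2)\big|\frac{ds}{s^{1+\gamma}}=c_0\big||\Psi_jh_1|^\gamma-|\Psi_jh_2|^\gamma\big|\,|u_j|^{-\eps}.$$
By \eqref{eq:gauss}, Lemma \ref{lem:dominate}(a) and the hypothesis, the right side is almost surely integrable over $O_z$. Each $w_{u_j}$ is bounded by Lemma \ref{lem:weight}. Thus, almost surely, \eqref{eq:localized} holds for $h_1$ exactly when it holds for $h_2$. Since $V$ was any sufficiently large subspace, (a) follows.

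For (b), let $z=(j,x)$ be the exceptional point, and require $V$ to contain also the element given by Lemma \ref{lem:weight}. Then $w_{u_j}(x)\ne0$ on a nonempty open subset of $V$. As in (a), the other points of $Z(Y)$ almost surely contribute a finite amount to \eqref{eq:localized}. For $f$ in the open subset, shrink $O_z$ so that $w_{u_j}$ has one sign and is bounded away from zero there. By \eqref{eq:mellin} and $\kappa(u,v)\le2|v|^p$, the contribution of $z$ is at least
$$c\int_{O_z}|\Psi_jh|^\gamma|u_j|^{-\eps}\,d\mu-C\int_{O_z}|\Psi_jh|^p\,d\mu.$$
This is infinite, because $|u_j|\le\|f\|_X\rho_j$. Hence tameness fails on a set of positive measure in every sufficiently large $V$.
\end{proof}

\section{Rigidity of Nonwindowed Geometric Scattering}
We now apply these tools to a linear bijection $T:X\to X'$ between signal spaces that satisfies \eqref{eq:preserve}. If $f_i\to0$ and $Tf_i\to h$, then $N_m'(h)=0$, so $h=0$. By the closed graph theorem, $T$ and $T^{-1}$ are bounded.

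\subsection{Recovering the Wavelets}

\begin{lemma}\label{lem:wavelets}
There are a bijection $\pi:\Z\to\Z$, homeomorphisms $\zeta_j:\M\to\M'$ and nowhere vanishing continuous functions $\alpha_j$ on $\M$ such that
\begin{equation}\label{eq:wavelets}
\Psi_jf=\alpha_j\cdot\big(\Psi'_{\pi(j)}Tf\big)\circ\zeta_j\qquad\text{for all }f\in X,\ j\in\Z.
\end{equation}
\end{lemma}
\begin{proof}
Let $k_0$ be the least integer with $k_0\eps\ge n$. For $z=(j,x)$, put
$$Y_z=\{f\in X:\ \Psi_jf(y)=O(r(x,y)^{k_0})\}.$$
This closed subspace has finite codimension $d$, and $Y_z^\perp\subset\Jc_z$. By Lemma \ref{lem:indep}, it is transverse, $Z(Y_z)=\{z\}$, and $\rho_j(y)\asymp r(x,y)^{k_0}$ near $x$.

If $\ell_z(h)\ne0$, then $|\Psi_jh|^\gamma\rho_j^{-\eps}\asymp r^{-k_0\eps}$ is not integrable near $x$. If $\ell_z(h)=0$, this function is $O(r^{\gamma-k_0\eps})$, which is integrable because $k_0\eps<n+\eps$. Lemma \ref{lem:local}, with $h_2=0$ in part (a), shows that the $Y_z$-regular directions are exactly $\ker\ell_z$. Hence the $TY_z$-regular directions in $X'$ are exactly the kernel of $\ell=\ell_z\circ T^{-1}$.

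The spaces $(TY_z)^\perp\subset(T^*)^{-1}\Jc_z$ are linearly independent as $z$ varies. So at most $\dim E'$ of them meet $E'$ nontrivially, and $TY_z$ is transverse for all but finitely many $z$. Fix such a $z$, let $\rho'_l$ be the functions attached to $TY_z$, and put
$$Z_*=\{(l,x')\in Z(TY_z):\ (\rho'_l)^{-\eps}\text{ is not integrable near }x'\}.$$
Some direction is not regular, so $Z_*$ is nonempty by Lemma \ref{lem:local}(a).

Suppose that $Z_*$ contains two points $z_1\ne z_2$. By Lemma \ref{lem:indep}, for $i=1,2$ there is $h_i\in X'$ with $\ell'_{z_i}(h_i)\ne0$ such that $\Psi'_lh_i$ vanishes to order $2d$ at $x'$ for every other $(l,x')\in Z(TY_z)$. Near those other points, $|\Psi_l'h_i|\le C\rho_l'$ by Lemma \ref{lem:dominate}(a). Lemma \ref{lem:local}(b) shows that neither $h_i$ is regular, so we may scale them to have $\ell(h_1)=\ell(h_2)=1$. Near every point of $Z(TY_z)$,
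$$\big||\Psi_l'(h_1+h_2)|^\gamma-|\Psi_l'(h_1-h_2)|^\gamma\big|\le C\min\big(|\Psi_l'h_1|,|\Psi_l'h_2|\big)\le C\rho_l'.$$
By Lemma \ref{lem:local}(a), $h_1+h_2$ is regular if and only if $h_1-h_2$ is. But $\ell$ takes the values $2$ and $0$ on them, a contradiction.

Thus $Z_*$ is a single point $z'$. By Lemma \ref{lem:local}(b), no $h$ with $\ell'_{z'}(h)\ne0$ is regular. So $\ker\ell\subset\ker\ell'_{z'}$, and $\ell_z\circ T^{-1}$ is a nonzero multiple of $\ell'_{z'}$.

Now fix $j$. Let $A_l$ be the set of $x\in\M$ for which $\ell_{j,x}\circ T^{-1}$ is a multiple of $\ell'_{l,x'}$ for some $x'$. These sets are closed by compactness, are pairwise disjoint by Lemma \ref{lem:indep}, and cover the complement of a finite set. By Sierpi\'nski's theorem \cite{sierpinski}, a compact interval has no nontrivial partition into countably many closed sets. So each of the finitely many path components of that complement lies in a single $A_l$, and so does its closure. Since $\M$ is connected, $\M=A_l$ for one index $l=\pi(j)$.

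This gives \eqref{eq:wavelets} with uniquely determined $\zeta_j$ and $\alpha_j$. The same argument for $T^{-1}$, together with Lemma \ref{lem:indep}, shows that $\pi$ and the $\zeta_j$ are bijections. Each $\zeta_j$ has closed graph and is therefore a homeomorphism. Finally, \eqref{eq:wavelets} expresses $\alpha_j$ locally as a quotient of continuous functions.
\end{proof}

\subsection{Recovering the Manifold}
So far each scale has its own homeomorphism. We obtain a single smooth map by passing to fine scales.

\begin{theorem}\label{thm:main}
Let $\M$ and $\M'$ be closed, connected Riemannian manifolds of positive dimension, and let $G$ be admissible. Suppose that $m=1$ and $1\le q<2$, or that $m=2$ and $1<q\le2$. Let $X$ and $X'$ be signal spaces, for instance $\Lb^q_0(\M)$ and $\Lb^q_0(\M')$ when $q>1$. A linear bijection $T:X\to X'$ satisfies
$$\big\|(\overline S^m_q)'\,Tf\big\|_{\ell^2(\Z^m)}=\big\|\overline S^m_qf\big\|_{\ell^2(\Z^m)}\qquad\text{for all }f\in X$$
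if and only if there are $\nu\in\Z$ and a diffeomorphism $\xi:\M\to\M'$ with
$$\xi^*g'=2^\nu g\qquad\text{and}\qquad T=\pm2^{-\nu n/(2q)}V_\xi .$$
\end{theorem}
\begin{proof}
If $\xi^*g'=2^\nu g$, then $\Psi'_{j+\nu}V_\xi=V_\xi\Psi_j$ and $\|V_\xi u\|_q=2^{\nu n/(2q)}\|u\|_q$. Since $V_\xi$ commutes with the modulus, the stated maps preserve the norm.

Conversely, let $T$ preserve the norm and apply Lemma \ref{lem:wavelets}. The manifolds are homeomorphic, so $\dim\M'=n$. Write $C_ju=u\circ\zeta_j$.

\emph{Step 1: $\pi$ is a shift.} The left side of \eqref{eq:wavelets} has mean zero, and $\Psi'_{\pi(j)}TX$ contains $\Pc'$. Hence $\int\alpha_jC_ju\,d\mu=0$ for $u\in\Pc'$. By density there is a constant $c_j$ with
$$\int_\M\alpha_j\,C_ju\,d\mu=c_j\int_{\M'}u\,d\mu',\qquad u\in C(\M'),$$
and $c_j\ne0$ because $\alpha_j$ has constant sign. Multiplying \eqref{eq:wavelets} by $C_ju$ and integrating, we find
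\begin{equation}\label{eq:adjoint}
\Psi_jC_ju=c_j\,T^*\Psi'_{\pi(j)}u,\qquad u\in C(\M').
\end{equation}
So the injective map $T^*$ sends $\Psi'_{\pi(j)}C(\M')$ onto $\Psi_jC(\M)$. By \eqref{eq:ratio},
$$\Psi_{j+1}C(\M)\subset\Psi_jC^\infty(\M)\subsetneq\Psi_jC(\M),$$
and likewise on $\M'$. Therefore $\pi$ is increasing, and $\pi(j)=j+\nu$ for some $\nu$. Replacing $g'$ by $2^{-\nu}g'$ and $T$ by a constant multiple, we may assume that $\nu=0$.

\emph{Step 2: a subsequence of the $\zeta_j$ has a smooth limit.} Put
$$P_j=\varphi(2^jL)/\varphi(0),\qquad R=L^{-a/2}\,T^*(L')^{a/2}.$$
Since $X^*$ embeds in $\Lb^2_0(\M)$, the map $R:C^\infty(\M')\to\Lb^2_0(\M)$ is continuous, and its kernel consists of the constants. Writing $\equiv$ for equality modulo constants, \eqref{eq:adjoint} becomes
\begin{equation}\label{eq:intertwine}
P_jC_ju\equiv c_j\,RP_j'u,\qquad u\in C(\M').
\end{equation}
Let $u$ be an eigenfunction of $L'$ with eigenvalue $\lambda>0$. Then for $k\ge1$,
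$$c_j^{-1}\,\widehat{C_ju}(k)=\frac{\varphi(2^j\lambda)}{\varphi(2^j\lambda_k)}\,\widehat{Ru}(k).$$
The case $j=0$ shows that $\widehat{Ru}(k)=O(\varphi(\lambda_k))$. By \eqref{eq:ratio}, the right side decays rapidly in $k$, uniformly for $j\le-1$. Hence $c_j^{-1}C_ju\to Ru$ in $C^\infty(\M)$ modulo constants as $j\to-\infty$.

The functions $C_ju$ and $u$ have the same range, and $Ru$ is not constant. Comparing oscillations, we see that $|c_j|$ has a finite nonzero limit. Pass to a subsequence along which $c_j\to c\ne0$ and the mean of $C_je_k'$ converges for every $k$. Then $C_ju$ converges in $C^\infty(\M)$ for each $u\in\Pc'$. Finitely many elements of $\Pc'$ embed $\M'$ smoothly in a Euclidean space. So $\zeta_j$ converges uniformly to a smooth map $\xi:\M\to\M'$, and
\begin{equation}\label{eq:xi}
u\circ\xi\equiv c\,Ru
\end{equation}
for $u\in\Pc'$. By continuity, this holds for all smooth $u$.

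\emph{Step 3: $\xi$ is an isometry.} Equations \eqref{eq:intertwine} and \eqref{eq:xi} give $P_jC_ju\equiv(c_j/c)\,(P_j'u)\circ\xi$ for continuous $u$. Differentiate along $\eta\in T_x\M$ and take the supremum over $\|u\|_\infty\le1$. Since $C_j$ maps the unit ball of $C(\M')$ onto that of $C(\M)$, we obtain
$$\|\partial_\eta K_t(x,\cdot)\|_1=|c_j/c|\,\big\|\partial_{d\xi(\eta)}K'_t(\xi(x),\cdot)\big\|_1,\qquad t=2^{j/2},$$
where $K_t$ and $K_t'$ are the kernels of $P_j$ and $P_j'$. Multiply by $t$ and pass to the limit. Lemma \ref{lem:kernel}(c) gives $|\eta|_g=|d\xi(\eta)|_{g'}$. Thus $\xi$ is a local isometry, and hence a covering. As a uniform limit of homeomorphisms, it is homotopic to one of them and so is surjective on fundamental groups. The covering therefore has one sheet, and $\xi$ is an isometry.

Finally, apply $L^{a/2}$ to \eqref{eq:xi}. Since $\xi$ intertwines the Laplacians, $cT^*v=v\circ\xi$ for every $v\in\Pc'$. This says that $T=c^{-1}V_\xi$, and preservation of the norm forces $|c|=1$. Undoing the rescaling gives the stated form of $T$.
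\end{proof}

For one layer, linearity need not be assumed.

\begin{corollary}\label{cor:BS}
Let $1\le q<2$. Every distance preserving surjection $B_q(\M)\to B_q(\M')$ has the form $f\mapsto h\pm T_\xi f$, where $h\in B_q(\M')$ and $\xi$ is a dyadic homothety. In particular, the metric space $B_q(\M)$ determines $(\M,g)$ up to isometry and multiplication of $g$ by a power of $2$.
\end{corollary}
\begin{proof}
The map is affine by the Mazur--Ulam theorem. Apply Theorem \ref{thm:main} to its linear part.
\end{proof}

\begin{corollary}\label{cor:group}
Assume \eqref{eq:range}, and suppose that $\M$ and $\M'$ have equal volume, as they do when $\M=\M'$. A linear bijection between signal spaces that preserves $N_m$ is $\pm V_\xi$ with $\xi\in\mathrm{Isom}(\M,\M')$. It therefore preserves every individual scattering moment, at every depth and for every exponent.
\end{corollary}
\begin{proof}
Equal volumes force $\nu=0$, and $V_\xi$ commutes with the wavelets and the modulus.
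\end{proof}

We close with examples showing that the hypotheses cannot simply be dropped.

\begin{example}
If $m=1$ and $q=2$, then $N_1(f)=\|f\|_2$ on $\Lb^2_0(\M)$, so all the spaces $B_2(\M)$ are isometric. If $\M$ and $\M'$ are isospectral but not isometric, the map $e_k\mapsto e_k'$ even preserves each moment $\overline S^1_2[j]f$. Isospectral manifolds have equal volume. So by Corollary \ref{cor:group}, no linear bijection $\Lb^2_0(\M)\to\Lb^2_0(\M')$ preserves the total energy $N_2(f)^2$ of the second layer.
\end{example}

\begin{example}
A nonincreasing Schwartz filter is not enough. Let $\M=\R/2\pi\Z$, and let $G$ equal $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Then $\psi$ vanishes outside $(1,4)$, so no $\Psi_j$ is nonzero both on the eigenvalue $1$ and on one of the eigenvalues $4,9,\dots$. Let $T$ change the sign of the first harmonic and fix the others. Then $\Psi_jT=\pm\Psi_j$ for each $j$, so $T$ preserves all moments of positive depth. It is not of the form $\pm V_\xi$.
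\end{example}

\begin{example}
Surjectivity is needed. If $\M'\to\M$ is a Riemannian covering with $k$ sheets, then $k^{-1/q}$ times the pullback is a linear injection that preserves all $\Lb^q$ scattering moments.
\end{example}

\section{Conclusions and Future Work}
For admissible filters, we have determined the linear symmetries of the scattering norm at depths one and two, over the whole range $1<q\le2$ considered in \cite{cy}. Apart from the Hilbert space case $m=1$, $q=2$, they are the signs and the dyadic homotheties, and the norm determines the manifold.

Our proof does not cover $m\ge3$. Lemma \ref{lem:expand} uses the fact that everything after the first modulus has a H\"older continuous derivative, and a further modulus introduces singularities of its own. We expect the theorem to remain true at those depths. It would also be of interest to classify the linear maps that preserve the norm without being surjective.

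\end{document}
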